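# A Short Proof of Reconstruction against Individual Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual differential privacy (IDP) lets a data curator scale noise to the local sensitivity of a query. Protivash, Durrell, Ding, Zhang, and Kifer showed that the resulting mechanism exposes the entire dataset at arbitrarily low privacy cost. Their result holds even when groups of $k$ records are protected, provided there are at least $2k$ records. Their proof locates the boundary between noisy and noiseless answers, converts its position into a count, and assembles counts into columns and columns into a table.

We give a proof that needs none of these steps. An attacker who wants the true answer to a threshold query can move the threshold by $k$ and ask once. Hence every attack on unprotected threshold queries also works on protected ones, with no additional queries. In particular, $n$ records of $d$ bits each can be read off with at most $nd$ queries. The mechanism, the class of queries, and the condition $n\ge 2k$ are those of the original result.

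## 1 Introduction

An organization that publishes statistics about people must decide how much accuracy to give up for confidentiality. Differential privacy [4] makes this trade-off precise, and its cost in accuracy has prompted many weaker definitions. One of them is *individual differential privacy* (IDP) [9], which compares only the collected dataset with its own neighbors. Its group version, Group IDP, allows a neighbor to differ in up to $k$ records. Both permit the amount of noise to depend on the confidential data.

Protivash et al. [8] showed that this dependence can be exploited. Their main result is that, for every $\epsilon>0$, any dataset with at least $2k$ records can be reconstructed from the recommended mechanism within a total privacy budget of $\epsilon$. The attacker only asks questions of the form "do more than $b$ records satisfy this condition?"

Their argument uses the mechanism to measure counts. It works out the sensitivity at every threshold and searches for a place where the sensitivity changes. Such a change can occur in two directions or not at all, and each possibility has its own decoding rule. Two further procedures then turn the counts into records.

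In this paper, we show that the mechanism can be used directly as a truthful oracle. To find out whether a count exceeds $t$, the attacker asks about $t+k$ if $t<k$, and about $t-k$ otherwise. The assumption $n\ge2k$ is used once, to keep the shifted threshold in range. Our contributions are as follows.

- We show that one protected query, at any positive budget, simulates one unprotected query (Lemma 3.5).
- We deduce the reconstruction theorem of [8] with one query per bit of data (Theorem 3.3). The complete proof is Appendix A, and it relies on no outside result.
- We show that the same attack survives the rounding and extra-noise defenses considered in [8], and that the condition $n\ge 2k$ is necessary for this class of queries.

Section 2 fixes notation and Section 3 presents the attack. Section 4 treats defenses and small datasets. Section 5 compares the two proofs, Section 6 discusses related work, and Section 7 concludes. Proofs appear in the appendices.

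## 2 Background and Notation

A dataset $D$ is a multiset of $n$ records from a public domain, and $n$ is public. The curator holds the dataset $D_{\rm act}$. We write $\mathcal N_k(D)$ for the set of datasets obtained by replacing at most $k$ records of $D$. This set includes $D$. For a predicate $\phi$ on records, $c_\phi(D)$ is the number of records of $D$ that satisfy $\phi$.

As in [8], discrete attributes are to be recovered exactly and continuous ones to a precision chosen by the attacker. Order each categorical attribute arbitrarily. Divide the range of each attribute into consecutive cells of the desired precision, and number the cells in binary with a fixed width. Concatenating these numbers gives each record a *code* of $d\ge 1$ bits. (Section 3.4 handles attributes with no known bounds.) To *reconstruct* a dataset is to output its multiset of codes.

We identify a bit string $p$ with the predicate "the code begins with $p$." This predicate is a conjunction of range conditions on attributes, which is the kind of predicate used in [8].

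**Definition 2.1** ($k$-local sensitivity [7, 8]). For a real-valued query $f$,
$$\Lambda_k(f,D)=\sup_{D'\in\mathcal N_k(D)}|f(D)-f(D')|.$$

If $f$ takes values in $\{0,1\}$, then $\Lambda_k(f,D)$ is $0$ when $f$ is constant on $\mathcal N_k(D)$ and is $1$ otherwise.

## 3 Reconstruction against IDP

We first recall the mechanism and state the theorem (Section 3.1). We then extract true answers from the mechanism (Section 3.2), use them to list the records (Section 3.3), and describe more targeted attacks (Section 3.4).

### 3.1 A Review of Group IDP

**Definition 3.1** (Group IDP [9], in the form used in [8]). A mechanism $M$ satisfies $(\epsilon,k)$-Group IDP with respect to $D_{\rm act}$ if
$$e^{-\epsilon}\Pr[M(D)\in S]\le \Pr[M(D_{\rm act})\in S]\le e^{\epsilon}\Pr[M(D)\in S]$$
for all $D\in\mathcal N_k(D_{\rm act})$ and all events $S$. The case $k=1$ is $\epsilon$-IDP.

The definition in [9] has a separate parameter $\epsilon_i$ for each group size $i\le k$. Taking $\epsilon=\min_i\epsilon_i$ below covers that version too.

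**Definition 3.2** ($k$-Laplace mechanism [8, 9]). A *call* with query $f$ and budget $\eta>0$ returns
$$\omega=f(D_{\rm act})+\frac{\Lambda_k(f,D_{\rm act})}{\eta}\,Z,$$
where $Z$ is drawn afresh from the density $\frac12e^{-|z|}$.

Group IDP accounting charges $\eta$ for this call and adds the charges of successive calls. The attacker sees $\omega$ but is not told the sensitivity.

We use only *threshold queries*. For a predicate $\phi$ and an integer $b$, the query $q_{\phi,b}(D)$ equals $1$ if $c_\phi(D)>b$ and $0$ otherwise. The following is the main result of [8], with an explicit bound on the number of calls added.

**Theorem 3.3.** *Let $k\ge1$, $n\ge2k$, and $\epsilon>0$. There is an attack on the $k$-Laplace mechanism that spends a total budget of at most $\epsilon$ and reconstructs every dataset of $n$ records with probability 1. It makes at most $nd$ calls, each on a threshold query whose predicate is a conjunction of range conditions.*

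### 3.2 The Shifted Query

Call $q_{\phi,b}$ *trivial* if $b<0$, if $b\ge n$, or if $\phi$ is constant on the domain. The attacker knows the answer to a trivial query without asking. For every other query, the output of the mechanism can be read as follows.

**Lemma 3.4.** *Let $q_{\phi,b}$ be nontrivial, let $c=c_\phi(D_{\rm act})$, and let $\omega$ be the output of a call on $q_{\phi,b}$ with any positive budget. With probability 1,*
$$\omega\ne0\iff c>b-k,\qquad\qquad \omega=1\iff c>b+k.$$

This lemma carries the information in Lemmas 3.1 and 3.2 of [8]. We prove it directly from the largest and smallest counts in $\mathcal N_k(D_{\rm act})$.

It also gives the observation of [8] that protection can make a query more revealing. A truthful answer compares $c$ with the single threshold $b$. A protected answer truthfully compares $c$ with two thresholds, $b-k$ and $b+k$.

The attacker can therefore choose $b$ so that one of these two thresholds is the one of interest.

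**Algorithm 1: Obtaining a true answer.**

```
def MoreThan(φ, t):
    if q_{φ,t} is trivial: return its known answer
    if t < k:  ω ← call on q_{φ,t+k};  return (ω ≠ 0)
    else:      ω ← call on q_{φ,t−k};  return (ω = 1)
```

**Lemma 3.5.** *If $n\ge2k$, then* MoreThan$(\phi,t)$ *correctly decides whether $c_\phi(D_{\rm act})>t$ with probability 1, whatever positive budget its call receives.*

Consequently, any attack designed for truthfully answered threshold queries runs against the $k$-Laplace mechanism with no additional calls. If the number of calls is not known beforehand, giving the $j$th call the budget $\epsilon/2^j$ keeps the total within $\epsilon$.

### 3.3 Reconstructing the Dataset

With true answers available, the attacker spells out the records one bit at a time. Let $R$ be the multiset of codes recovered so far. Some unrecovered code begins with a given prefix exactly when $D_{\rm act}$ has more codes with that prefix than $R$ does. This is a threshold query.

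**Algorithm 2: Listing the records.** Each call has budget $\epsilon/(nd)$.

```
R ← empty multiset
repeat n times:
    p ← empty string
    repeat d times:
        t ← number of codes in R that begin with p0
        if MoreThan(p0, t): p ← p0
        else:               p ← p1
    add p to R
return R
```

This is the attack of Theorem 3.3.

**Example 3.6.** Let $k=1$, let the domain be $\{0,1\}^2$, and let $D_{\rm act}=\{01,01,10\}$. Algorithm 2 makes the six calls below, where "noisy" means an output outside $\{0,1\}$.

| Round | Prefix tested | $t$ | Threshold asked | Output | Count $>t$? | New $p$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 1 | noisy | yes | 0 |
| 1 | 00 | 0 | 1 | 0 | no | **01** |
| 2 | 0 | 1 | 0 | 1 | yes | 0 |
| 2 | 00 | 0 | 1 | 0 | no | **01** |
| 3 | 0 | 2 | 1 | noisy | no | 1 |
| 3 | 10 | 0 | 1 | noisy | yes | **10** |

The queries submitted in the second and last rows both have true answer $0$. Only the protection tells them apart.

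### 3.4 Further Attacks

The other attacks on IDP in [8] also follow from Lemma 3.5.

**Example 3.7** (Membership and uniqueness). Let $\psi$ describe the known attributes of a target. MoreThan$(\psi,0)$ decides in one call whether a matching record is present. MoreThan$(\psi,1)$ then decides whether the match is unique.

**Example 3.8** (Attribute inference). Suppose the target is the only record satisfying $\psi$. Encode just the unknown attributes and run one round of Algorithm 2, conjoining $\psi$ with each predicate sent to MoreThan. This costs one call per unknown bit. If several records may match, first find $c_\psi(D_{\rm act})$ by binary search over $t$, and then run that many rounds.

**Example 3.9** (Repeated values). Once a code has been found, binary search gives its multiplicity, and all its copies can be added to $R$ together. A dataset, or a single column, with $u$ distinct codes then costs at most $u(d+\lceil\log_2 n\rceil)$ calls.

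**Example 3.10** (Unknown bounds). Let $\phi_j$ say that a numeric attribute lies in $[-2^j,2^j)$. Increasing $j$ until MoreThan$(\phi_j,n-1)$ holds gives an interval containing every value of that attribute in $D_{\rm act}$. Codes can then be defined on this interval.

## 4 The Scope of the Attack

This section examines the defenses considered in [8] and the role of the bound $2k$. Neither topic is needed for Theorem 3.3.

### 4.1 Disguising Noiseless Answers

A curator might try to hide which answers are exact in one of two ways.

- **Rounding.** Each output is rounded to the nearest integer, or to the nearer of $0$ and $1$.
- **Always adding noise.** A query with sensitivity $\Lambda\in\{0,1\}$ receives the noise $s_\Lambda Z/\eta$, where $s_0\neq s_1$ are public positive constants. Adding $1$ to the sensitivity is the case $s_0=1$, $s_1=2$.

Define the *status* of a threshold query to be its value if it is constant on $\mathcal N_k(D_{\rm act})$, and $*$ otherwise. The tests $\omega\ne0$ and $\omega=1$ in Algorithm 1 agree, with probability 1, with the same tests applied to the status. So it suffices to recover the status. As in [8], this can be done by repetition.

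**Lemma 4.1.** *Let $\eta>0$ and $0<\delta<1$. Under either defense, the status of a nontrivial query can be found with error probability at most $\delta$ and total budget at most $\eta$. Rounding requires $O(\log(2/\delta))$ calls. Always adding noise requires $O(n\log(2n/\delta))$ calls, with a constant depending on $s_0$ and $s_1$.*

Replace each call in Algorithm 2 by this procedure, with budget $\epsilon/(nd)$ and error probability $\delta/(nd)$. A union bound gives the following.

**Corollary 4.2.** *Let $n\ge2k$, $\epsilon>0$, and $0<\delta<1$. Under either defense, every dataset of $n$ records can be reconstructed with probability at least $1-\delta$ and total budget at most $\epsilon$.*

### 4.2 Is the Size Requirement Necessary?

When $n<2k$, some thresholds cannot be shifted in either direction without becoming trivial. No other use of threshold queries avoids this obstacle.

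**Lemma 4.3.** *Let $1\le n<2k$, and suppose the domain contains two records with different codes. Consider an attack that makes finitely many calls to the $k$-Laplace mechanism on threshold queries, with total budget always at most $\epsilon$. On some dataset of size $n$, it succeeds with probability at most $e^\epsilon/(1+e^\epsilon)$.*

## 5 Comparison with the Original Proof

The table shows what replaces each step of the original argument. Statement numbers and experimental figures for [8] refer to its September 2022 arXiv version, which is the version we compare against.

| Step in [8] | In this paper |
|---|---|
| Sensitivity formula, with four cases of which two are subdivided (Lemma 3.1), and its interpretation (Lemma 3.2) | One maximum and one minimum (Lemma 3.4) |
| Analysis of the upper and lower boundaries (Lemma 3.3) | Not needed |
| Existence of a boundary, with an exception when $n=2k$ | Not needed |
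| Search over thresholds to recover a count (Algorithm 1) | One shifted call (Lemma 3.5) |
| Recovery of a column (Algorithm 2), then attachment of the other columns (Section 3.4) | One loop invariant (Algorithm 2) |

The shorter argument also gives an efficient attack. Consider the banking dataset used in [8], which has $n=45{,}211$ records. With the bounds chosen there, the seven numeric attributes need $21+14+11+11+7+5+7=76$ bits. The ten categorical attributes have $2,2,2,2,3,3,4,4,12,12$ values and need $20$ bits, so $d=96$. The last column below is a worst-case bound calculated from these sizes. We did not run experiments.

| Task | Protected queries reported in [8] | Bound proved here |
|---|---|---|
| Membership inference | 2 | 1 |
| Account balance of a unique target | 29.9 on average | 21 |
| Entire dataset | 5,418,936 | 4,340,256 |

## 6 Related Work

The closest work is that of Protivash et al. [8]. The reconstruction theorem, the use of threshold queries, and the observation that noiseless answers can be recognized are theirs. We also borrow their ideas of repeating queries to defeat the defenses, doubling an interval to find bounds, and spending the budget geometrically. Their membership test, which asks at thresholds $k$ and $k-1$, is the nearest precursor of Algorithm 1. What we add is the one-call simulation of every threshold query, the proof built on it, and Lemma 4.3. We know of no earlier proof of their theorem other than their own.

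Section 5.2 of [8] contains a separate short argument that the *definition* of IDP permits a mechanism with the dataset hard-coded into its output. That argument requires the curator to select such a mechanism, so it does not imply Theorem 3.3.

IDP is due to Soria-Comas et al. [9]. Nissim, Raskhodnikova, and Smith [7] introduced local sensitivity and showed, using the median, that noise scaled to it can disclose information. Kenthapadi, Mishra, and Nissim [6] identified an analogous leak in query auditing, where the refusal to answer depends on the data. The general theory of reconstruction began with Dinur and Nissim [3].

Recovering the answer to a protected query from related, permitted queries is an old strategy, used for example in the tracker attacks of Denning, Denning, and Schwartz [2]. The inner loop of Algorithm 2 is the standard bit-by-bit reduction from search to decision [1].

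## 7 Conclusion

On datasets with at least $2k$ records, the $k$-Laplace mechanism reveals the true answer to any threshold query once the attacker shifts the threshold by $k$. Reconstruction, membership inference, and attribute inference therefore take no more threshold queries than they would with no protection, however small the privacy budget is.

## A Proofs from Section 3

**Proof of Lemma 3.4.** If $q_{\phi,b}$ is constant on $\mathcal N_k(D_{\rm act})$, then $\omega$ is that constant. Otherwise $\omega$ has a density, so it avoids $\{0,1\}$ with probability 1. Thus, with probability 1, $\omega$ equals $v\in\{0,1\}$ exactly when $q_{\phi,b}=v$ throughout $\mathcal N_k(D_{\rm act})$.

Since $\phi$ takes both truth values on the domain, the largest value of $c_\phi$ on $\mathcal N_k(D_{\rm act})$ is $\min(c+k,n)$ and the smallest is $\max(c-k,0)$. Using $0\le b<n$, we get
$$
\begin{aligned}
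\omega=0&\iff \min(c+k,n)\le b\iff c\le b-k,\\
\omega=1&\iff \max(c-k,0)>b\iff c>b+k. \qquad\square
\end{aligned}
$$

**Proof of Lemma 3.5.** We may assume that $q_{\phi,t}$ is nontrivial, so $0\le t<n$. If $t<k$, then $b=t+k$ satisfies $0\le b<2k\le n$, and Lemma 3.4 gives $\omega\neq0\iff c>t$. If $t\ge k$, then $b=t-k$ satisfies $0\le b<n$, and Lemma 3.4 gives $\omega=1\iff c>t$. $\square$

**Proof of Theorem 3.3.** Algorithm 2 makes at most $nd$ calls, each with budget $\epsilon/(nd)$ and a prefix predicate. By Lemma 3.5, all its tests are correct with probability 1. Assume that they are, and regard $D_{\rm act}$ as a multiset of codes.

Suppose a round starts with $R\subseteq D_{\rm act}$ and $|R|<n$. We claim that, throughout the round, some code in the multiset difference $D_{\rm act}\setminus R$ begins with $p$. This holds when $p$ is empty. The test $c_{p0}(D_{\rm act})>c_{p0}(R)$ succeeds exactly when some code in $D_{\rm act}\setminus R$ begins with $p0$. If it fails, a remaining code that begins with $p$ must begin with $p1$. So each step preserves the claim.

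After $d$ steps, $p$ itself belongs to $D_{\rm act}\setminus R$, and adding it keeps $R\subseteq D_{\rm act}$. After $n$ rounds, $R=D_{\rm act}$. $\square$

## B Proofs from Section 4

**Proof of Lemma 4.1.** *Rounding.* The attacker can clip integer outputs to $\{0,1\}$, so it suffices to treat rounding to $\{0,1\}$. Ask the query $m$ times, each with budget $\theta=\min(1,\eta/m)$. Report the common answer if all answers agree, and report $*$ otherwise.

A status of $0$ or $1$ is always reported correctly. If the status is $*$, each answer independently differs from the true value with probability $\frac12e^{-\theta/2}\in[\frac14,\frac12]$. All the answers then agree with probability at most $2(3/4)^m$, which is at most $\delta$ for some $m=O(\log(2/\delta))$.

*Always adding noise.* A call with budget $\theta\le1$, true answer $v\in\{0,1\}$, and sensitivity $\Lambda$ satisfies
$$\Pr[\theta\omega>1]=\tfrac12e^{-(1-\theta v)/s_\Lambda}.$$
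As $\theta\to0$, this tends to $\pi_\Lambda=\frac12e^{-1/s_\Lambda}$. Put $g=|\pi_0-\pi_1|>0$ and $m=\lceil 8g^{-2}\ln(2n/\delta)\rceil$. Choose $\theta\le\min(1,\eta/(nm))$ so small that the probability is within $g/4$ of $\pi_\Lambda$ for all four pairs $(v,\Lambda)$.

Let $\phi$ be the predicate of the given query. For each $b=0,\dots,n-1$, ask $q_{\phi,b}$ a total of $m$ times. Estimate its sensitivity as the $\Lambda$ for which $\pi_\Lambda$ is nearer to the observed frequency of $\theta\omega>1$. Hoeffding's inequality [5] states that the average of $m$ independent $\{0,1\}$-valued variables differs from its mean by at least $a$ with probability at most $2e^{-2ma^2}$. Taking $a=g/4$ shows that all $n$ estimates are correct with probability at least $1-\delta$.

It remains to deduce the statuses from the sensitivities. Replacing one record can change $c_\phi$ by $1$, and the smaller of the old and new counts is a threshold in $\{0,\dots,n-1\}$ with sensitivity $1$. So such thresholds exist, and the attacker picks any one of them, $b^*$. Then $\mathcal N_k(D_{\rm act})$ contains a dataset with count above $b^*$ and a dataset with count at most $b^*$. Hence a threshold $b$ with sensitivity $0$ has status $1$ if $b<b^*$ and status $0$ if $b>b^*$. Every threshold with sensitivity $1$ has status $*$. $\square$

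**Proof of Lemma 4.3.** Let $x$ and $y$ be records with different codes. Let $D$ consist of $\lceil n/2\rceil$ copies of $x$ and $\lfloor n/2\rfloor$ copies of $y$, and obtain $D'$ by changing one $x$ to $y$. Since $n<2k$, each dataset has at most $k$ copies of each record. Hence both $\mathcal N_k(D)$ and $\mathcal N_k(D')$ contain the all-$x$ dataset and the all-$y$ dataset.

Consider a call on $q_{\phi,b}$ with budget $\eta$. If the query is trivial or $\phi(x)=\phi(y)$, then it has the same true answer and the same sensitivity on $D$ and $D'$, so the output distributions coincide. Otherwise it separates the all-$x$ dataset from the all-$y$ dataset, so it has sensitivity $1$ on both $D$ and $D'$. The outputs are then Laplace variables of scale $1/\eta$ whose centers differ by at most $1$, so their densities are within a factor of $e^\eta$.

Multiplying these ratios along a run of the attack shows that the probabilities of any event under $D$ and $D'$ are within a factor of $e^\epsilon$. If the attack succeeds on both datasets with probability at least $\rho$, then
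$$\rho\le\Pr_D[\text{it outputs the codes of }D]\le e^\epsilon\Pr_{D'}[\text{it outputs the codes of }D]\le e^\epsilon(1-\rho).$$
Therefore $\rho\le e^\epsilon/(1+e^\epsilon)$. $\square$
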